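\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\mD}{\mathcal D}
\newcommand{\mM}{\mathcal M}
\newcommand{\mT}{\mathcal T}
\newcommand{\Rm}{R_{\max}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\emod}{e_{\mathrm{mod}}}
\newcommand{\eemp}{e_{\mathrm{emp}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Asymptotic Lower Bound for DROMO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the critic of DROMO, an offline model-based reinforcement learning method that penalizes the standard deviation of Q-values across actions. The main theorem of Liu, Chen and Zhong bounds this critic pointwise in terms of the true Q-function, with error terms that carry a sufficiently large constant $c_s$. We prove the bound without differentiating the penalty, solving the critic update, or comparing fixed points. The minimizer is tested against two competitors, and a geometric series does the rest. The proof is self-contained and gives an explicit $c_s$. It covers every interpolation weight $f<1$. At $f=1$ the original statement is false, and the same proof gives a corrected bound.
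\end{abstract}

\tableofcontents

\section{Introduction}

In offline reinforcement learning (RL), an agent must evaluate and improve a policy from a fixed set of transitions. It cannot test an action whose value it has overestimated, so many methods bias the critic downward. CQL \citep{cql} does so by adding a linear penalty to the Bellman regression. COMBO \citep{combo} applies such a penalty to the rollouts of a learned model. DROMO \citep{dromo} adds a standard-deviation term to COMBO, motivated by the variance regularization of \citet{duchi}.

The main guarantee for DROMO is its asymptotic lower bound \citep[Theorem 4.2]{dromo}. The only argument for it that we know is the original one, which (i) differentiates the objective to obtain a formula for the update, (ii) imports a one-step error estimate from COMBO, and (iii) compares fixed points, carrying along a nonlinear shrinkage factor. Each stage needs repair, as Section~\ref{sec:related} explains.

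Our contribution is a proof that does without this machinery. A standard deviation cannot increase under clipping, and it changes by at most $t$ when one value moves by $t$. The first fact keeps the iterates bounded. The second makes each update a linear Bellman backup with a small additive error. The shrinkage factor plays no part in the iteration and is inserted at the end. The whole proof consists of Lemma~\ref{lem:step} and the three steps that follow it in Appendix~\ref{app:main}.

Sections~\ref{sec:prelim} and~\ref{sec:dromo} fix the setting. Section~\ref{sec:lb} states the theorem and bounds its constant. Section~\ref{sec:limits} shows that the restriction $f<1$, the variance assumption, and a parameter-dependent $c_s$ are all unavoidable.

\section{Preliminaries}\label{sec:prelim}

This section collects the notation and the first two of the three assumptions, all of which come from \citet{dromo}.

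\subsection{MDPs and Policy Evaluation}

Let $\mM=(\mathcal S,\mathcal A,T,r,\mu,\gamma)$ be a Markov decision process (MDP) with finitely many states and actions, and with $0<\gamma<1$. Functions of $(s,a)$ are treated as vectors. Their products, quotients and inequalities are entrywise, and $\|\cdot\|$ is the maximum norm.

\begin{assumption}[Assumption C.2 of \citealp{dromo}]\label{ass:r}
\textit{The rewards satisfy $\|r\|\le\Rm$, where $\Rm>0$.}
\end{assumption}

Put $\Vm=\Rm/(1-\gamma)$. For a policy $\pi$, let $P^\pi$ be the stochastic matrix with entries $T(s'|s,a)\pi(a'|s')$, and let $\mT^\pi Q=r+\gamma P^\pi Q$. The true Q-function is $Q^\pi=Gr$, where
\[
G=(I-\gamma P^\pi)^{-1}=I+\gamma P^\pi+(\gamma P^\pi)^2+\cdots.
\]
The series shows that $G$ preserves inequalities and that $Gx\ge x$ for $x\ge0$.

\subsection{Offline Data}

The dataset $\mD$ comes from a behavior policy $\pi^\beta$ with discounted occupancy $d^{\pi^\beta}$. Its counts are $|\mD(s)|$ and $|\mD(s,a)|$, and its empirical distribution is $d(s,a)=|\mD(s,a)|/|\mD|$. It defines an empirical MDP $\widetilde\mM$.

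\begin{assumption}[Assumption 2.1 of \citealp{dromo}]\label{ass:conc}
\textit{With probability at least $1-\delta$, every pair $(s,a)$ in the data satisfies}
\[
|r-r_{\widetilde\mM}|(s,a)\le\frac{C_{r,\delta}}{\sqrt{|\mD(s,a)|}},\qquad
\|T(\cdot|s,a)-T_{\widetilde\mM}(\cdot|s,a)\|_1\le\frac{C_{T,\delta}}{\sqrt{|\mD(s,a)|}}.
\]
\end{assumption}

Write $C=C_{r,T,\delta}=C_{r,\delta}/\Vm+\gamma C_{T,\delta}>0$, and measure the sampling error by
\[
\eemp(s,a)=C\Vm/\sqrt{|\mD(s,a)|}.
\]
At an unvisited pair, $\widetilde\mM$ may have any transition law and any reward in $[-\Rm,\Rm]$. There we set $\eemp=2\Vm$, adapting the convention of \citet{cql}.

\subsection{Model-based Backups}

Let $\widehat\mM$ be the learned MDP and $\rho$ the discounted occupancy of $\pi$ in it. The model error is
\[
\emod=|r-r_{\widehat\mM}|+2\gamma\Vm D_{\mathrm{TV}}(T,T_{\widehat\mM}),
\]
where $D_{\mathrm{TV}}$ is half the $\ell_1$ distance. For $f\in[0,1]$, the interpolated backup and its error are
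\[
\hat\mT^\pi Q=f\mT^\pi_{\widetilde\mM}Q+(1-f)\mT^\pi_{\widehat\mM}Q=\hat r+\gamma\hat P^\pi Q,
\qquad \varepsilon=f\eemp+(1-f)\emod.
\]
The matrix $\hat P^\pi$ is again stochastic. Finally, put
\[
\pi^f=f\pi^\beta+(1-f)\pi,\qquad d_f=fd+(1-f)\rho,\qquad g=(\rho-d)/d_f.
\]
Both orders of the weights in $d_f$ occur in \citet{dromo}, and everything below holds for either. We take $d_f(s,a)$, $d^{\pi^\beta}(s)$ and $|\mD(s)|$ to be positive, since the formulas of that paper divide by them.

\section{The DROMO Critic}\label{sec:dromo}

Let $\sigma_s(Q)$ be the standard deviation of $Q(s,a)$ under $a\sim\pi^f(\cdot|s)$. Given $\alpha,\beta\ge0$ and any $Q^0$, the tabular critic iterates
\begin{equation}\label{eq:update}
\begin{aligned}
Q^{k+1}=\operatorname*{argmin}_Q\ &\tfrac12\E_{d_f}\big[(Q-\hat\mT^\pi Q^k)^2\big]
+\alpha\,\E_{s\sim d_f}\bigg[\frac{\sigma_s(Q)}{\sqrt{|\mD|d^{\pi^\beta}(s)}}\bigg]\\
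&+\beta\big(\E_\rho[Q]-\E_d[Q]\big).
\end{aligned}
\end{equation}
The objective is strictly convex and coercive, so it has a unique minimizer.

We write $\hat Q^\pi$ for any limit point of $(Q^k)$. This includes the limit when there is one, and also any fixed point of the update. The proof shows that the iterates are bounded, so limit points exist and convergence need not be assumed.

\begin{assumption}[Assumption C.1 of \citealp{dromo}]\label{ass:var}
\textit{There is $\kappa>0$ such that $\sigma_s(\hat Q^\pi)^2\ge1/\kappa$ for every state $s$.}
\end{assumption}

The original assumption is imposed on every function in the critic class. We need it only at $\hat Q^\pi$.

\section{Theoretical Analysis}\label{sec:theory}

We first state the lower bound and then describe its limits. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Lower Bound}\label{sec:lb}

The following lemma is all that we need to know about the minimizer.

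\begin{lemma}[One critic update]\label{lem:step}
\textit{Let $Y^k=\hat\mT^\pi Q^k-\beta g$. Then}
\[
\|Q^{k+1}\|\le\|Y^k\|\quad\text{and}\quad Q^{k+1}\le Y^k+u,
\qquad\text{where}\quad u(s,a)=\frac{\alpha\,d_f(s)}{d_f(s,a)\sqrt{|\mD|d^{\pi^\beta}(s)}}.
\]
\end{lemma}

The theorem of \citet{dromo} is phrased in terms of the shrinkage factor
\[
m(s,a)=1-\frac{\lambda(s,a)}{\lambda(s,a)+\sqrt{|\mD(s)|}\,\sigma_s(\hat Q^\pi)},
\qquad \lambda(s,a)=\alpha\big(1-\pi^f(a|s)\big),
\]
the matrix $S^\pi=c_sG$,\footnote{The original statement prints $(1-\gamma P^\pi)c_s$. We restore the missing inverse: the original proof uses $S^\pi$ to solve a Bellman equation, as in \citet[Theorem 3.1]{cql}.} and the vectors
\[
\xi_1=\frac1{c_s}S^\pi g,\qquad \xi_2=S^\pi\emod,\qquad
\xi_3=S^\pi\bigg[\frac{C\Vm}{\sqrt{|\mD|}}\bigg].
\]
Thus $f\xi_2+(1-f)\xi_3=c_sGe$, where $e=f\emod+(1-f)C\Vm/\sqrt{|\mD|}$. To say how large $c_s$ must be, define
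\[
K=\max\Big\{1,\frac{\|\hat r-\beta g\|}{\Rm}\Big\},\qquad
v(s,a)=\alpha K\Vm\sqrt{\frac{\kappa}{|\mD(s)|}},\qquad
h=K\varepsilon+u+v.
\]

\begin{theorem}[Asymptotic lower bound]\label{thm:main}
\textit{Suppose Assumptions~\ref{ass:r}, \ref{ass:conc} and~\ref{ass:var} hold. For any policy $\pi$ and any $f\in[0,1]$, with probability at least $1-\delta$,
\begin{equation}\label{eq:explicit}
\hat Q^\pi\le m\,\big(Q^\pi-\beta\xi_1+Gh\big).
\end{equation}
In particular, if $f<1$, then for every $c_s\ge c_*:=\|h/e\|$,
\begin{equation}\label{eq:original}
\hat Q^\pi\le m\,\big(Q^\pi-\beta\xi_1+f\xi_2+(1-f)\xi_3\big).
\end{equation}}
\end{theorem}

Inequality~\eqref{eq:original} is the conclusion of \citet[Theorem 4.2]{dromo}. We read $|\mD|$ in $\xi_3$ as the total sample size. Reading it as the vector of counts, as \citet{cql} do, only weakens the inequality.

Since $m>0$ and $Ge>0$ for $f<1$, some value of $c_s$ always makes \eqref{eq:original} true on a given instance. That observation says nothing about the critic. The bound is informative because $c_s$ can stay fixed while the data grow and the model improves, so that $\xi_2$ and $\xi_3$ tend to zero.

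\begin{corollary}[Size of the constant]\label{cor:const}
\textit{Let $\phi=\min\{f,1-f\}>0$. Suppose that $\|\hat r\|\le\Rm$, and that all $d(s,a)$ and $d^{\pi^\beta}(s)$ are at least $q>0$. Then
\[
K\le1+\frac{\beta}{\phi\Rm},\qquad
c_*\le\frac1{\phi\sqrt q}\bigg(K+\frac{\alpha}{\phi qC\Vm}+\frac{\alpha K\sqrt\kappa}{C}\bigg).
\]
For given $q$ and $\kappa$, one value of $c_s$ therefore serves for all sample sizes, learned models, policies and initializations.}
\end{corollary}

\subsection{Limits of the Statement}\label{sec:limits}

The qualifications in Theorem~\ref{thm:main} belong to inequality~\eqref{eq:original} itself, and no proof can remove them.

\begin{proposition}\label{prop:limits}
\textit{Each of the following occurs in an MDP with at most two states, two actions, $\gamma=1/2$, $\Rm=2$, and an exact empirical MDP.}
\begin{enumerate}
\item[(a)] \textit{Assumption~\ref{ass:var} fails, and \eqref{eq:original} is false for every $c_s$.}
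\item[(b)] \textit{All three assumptions hold, $f=1$, and \eqref{eq:original} is false for every $c_s$.}
\item[(c)] \textit{All three assumptions hold, $f<1$, and \eqref{eq:original} forces $c_s\ge\alpha\sqrt\kappa/(8(1-f)C)$.}
\item[(d)] \textit{All three assumptions hold, $f=1/2$, and \eqref{eq:original} forces $c_s\ge\beta/20$.}
\end{enumerate}
\end{proposition}

The failure in (b) comes from the weights. The backup gives the data weight $f$, whereas \eqref{eq:original} gives the sampling term weight $1-f$. Inequality~\eqref{eq:explicit} remains valid at $f=1$.

\section{Related Work}\label{sec:related}

The tools used here are standard. We record where they come from and how our argument differs from the earlier one.

\subsection{Approximate dynamic programming and proximal maps}

Summing one-step errors through $(I-\gamma P^\pi)^{-1}$ is the usual analysis of approximate value iteration \citep{bt}. Entrywise bounds on the upper limit appear in \citet{munos} and \citet{scherrer}. The update \eqref{eq:update} is a proximal step \citep{parikh}, and the second half of Lemma~\ref{lem:step} is a coordinate form of the familiar fact that a Lipschitz penalty moves a point by a bounded amount. The clipping argument is the classical truncation proof of a maximum principle; see \citet{cg} for a general theory. Our part is to observe that these facts suffice for DROMO.

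\subsection{Model-free offline reinforcement learning}

The form of the bound, a true value minus a propagated penalty plus a propagated error, is due to \citet[Theorem 3.1]{cql}. Our estimate \eqref{eq:backup} is the elementary backup estimate used there and in COMBO, with the dependence on $\|Q\|$ kept.

\subsection{Model-based offline reinforcement learning}

The target $Y^k$ is the COMBO update \citep{combo}. The objective \eqref{eq:update} and the statement \eqref{eq:original} are due to \citet{dromo}, the closest work to ours. We use none of the three stages of their argument, for the following reasons.

First, their Lemma 4.1 writes the update as $Y^k$ times a shrinkage factor. Its derivation drops the cross terms in the derivative of the variance, and the formula fails in the one-state example of Appendix~\ref{app:limits}. Remark~\ref{rem:formula} shows that our proof also applies if that formula is taken as the definition of the critic.

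Second, the imported estimate treats the iterates as bounded by $\Vm$, which they need not be when $\beta$ is large. This is why $K$ appears in our bound, and Proposition~\ref{prop:limits}(d) shows that such a factor is needed.

Third, a shrinkage factor cannot in general be pulled out of a fixed-point equation. The solution of $x=\frac12(-1+\frac12x)$ is $-\frac23$, which exceeds half the solution of $x=-1+\frac12x$.

Robustness to the transition kernel, as studied by \citet{shi}, leads to a different operator from the one considered here.

\section{Conclusion and Discussion}

The lower bound for DROMO follows from two properties of the standard deviation and the positivity of $G$. We make no claim about the other results of \citet{dromo}. In particular, $c_s$ must in general grow with $\beta$, so one cannot let $\beta\to\infty$ in \eqref{eq:original} with the error terms held fixed. The following variant avoids that dependence.

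\begin{remark}
Let $\hat G=(I-\gamma\hat P^\pi)^{-1}$. Since $\|Q^\pi\|\le\Vm$, estimate \eqref{eq:backup} below gives $\hat\mT^\pi Q^\pi\le Q^\pi+\varepsilon$. Lemma~\ref{lem:step} then gives $Q^{k+1}-Q^\pi\le\gamma\hat P^\pi(Q^k-Q^\pi)-\beta g+\varepsilon+u$. Iterating, we obtain
\[
\hat Q^\pi\le Q^\pi-\beta\hat Gg+\hat G(\varepsilon+u)
\]
with probability at least $1-\delta$. This holds for all $f\in[0,1]$, does not need Assumption~\ref{ass:var}, and has an error term free of $\beta$.
\end{remark}

\appendix

\section{Proofs for Section~\ref{sec:theory}}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:lb}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Completing the square in \eqref{eq:update} shows that $Q^{k+1}$ minimizes
\begin{equation}\label{eq:square}
\frac12\sum_{s,a}d_f(s,a)\,(Q-Y^k)(s,a)^2+\sum_s\frac{\alpha\,d_f(s)}{\sqrt{|\mD|d^{\pi^\beta}(s)}}\,\sigma_s(Q).
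\end{equation}

Clip every entry of $Q^{k+1}$ to the interval $[-\|Y^k\|,\|Y^k\|]$. The second sum does not increase, because
\[
\sigma_s(Q)^2=\tfrac12\sum_{a,a'}\pi^f(a|s)\pi^f(a'|s)\big(Q(s,a)-Q(s,a')\big)^2.
\]
The first sum strictly decreases if any entry moves. So no entry moves, and $\|Q^{k+1}\|\le\|Y^k\|$.

Now lower the single entry $Q^{k+1}(s,a)$ by $t>0$. By the triangle inequality, $\sigma_s$ increases by at most $t$. Minimality gives
\[
0\le d_f(s,a)\Big[\tfrac12t^2-t\,(Q^{k+1}-Y^k)(s,a)+t\,u(s,a)\Big].
\]
Divide by $t\,d_f(s,a)$ and let $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event in Assumption~\ref{ass:conc}.

\emph{Step 1: the iterates are bounded.} The lemma gives $\|Q^{k+1}\|\le K\Rm+\gamma\|Q^k\|$. Hence $\|Q^k\|\le K\Vm+\gamma^k\|Q^0\|$, and $\|\hat Q^\pi\|\le K\Vm$.

\emph{Step 2: sum the errors.} Replacing $(r,T)$ by $(r',T')$ changes the backup of $Q$ at a given pair by at most $|r-r'|+\gamma\|T-T'\|_1\|Q\|$. Apply this to $\widetilde\mM$ and $\widehat\mM$, and average:
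\begin{equation}\label{eq:backup}
\hat\mT^\pi Q\le r+\gamma P^\pi Q+\max\{1,\|Q\|/\Vm\}\,\varepsilon.
\end{equation}
With the lemma and Step 1, this gives
\[
Q^{k+1}\le r-\beta g+\gamma P^\pi Q^k+(K+o(1))\varepsilon+u.
\]
The entrywise upper limit $L=\limsup_kQ^k$ is finite and $P^\pi$ has nonnegative entries, so $(I-\gamma P^\pi)L\le r-\beta g+K\varepsilon+u$. Applying $G$ yields
\[
\hat Q^\pi\le L\le Q^\pi-\beta\xi_1+G(K\varepsilon+u).
\]

\emph{Step 3: insert the factor.} By $0\le\lambda\le\alpha$, Assumption~\ref{ass:var} and Step 1,
\[
\frac{\hat Q^\pi}{m}
=\hat Q^\pi+\frac{\lambda\,\hat Q^\pi}{\sqrt{|\mD(s)|}\,\sigma_s(\hat Q^\pi)}
\le\hat Q^\pi+v\le\hat Q^\pi+Gv\le Q^\pi-\beta\xi_1+Gh.
\]
Multiplying by $m>0$ proves \eqref{eq:explicit}. If $f<1$, then $e>0$. For $c_s\ge c_*$ we have $h\le c_se$, so $Gh\le c_sGe=f\xi_2+(1-f)\xi_3$. This proves \eqref{eq:original}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
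Since $d_f\ge\phi(\rho+d)$, we have $\|g\|\le1/\phi$, which bounds $K$. We also have $d_f(s,a)\ge\phi q$. With $w=C\Vm/\sqrt{q|\mD|}$, it follows that
\[
\varepsilon\le\emod+w,\qquad u\le\frac{\alpha w}{\phi qC\Vm},\qquad
v\le\frac{\alpha K\sqrt\kappa\,w}{C},\qquad e\ge\phi\sqrt q\,(\emod+w).
\]
Substitute these into $(K\varepsilon+u+v)/e$.
\end{proof}

\begin{remark}\label{rem:formula}
Suppose the critic is instead defined by the formula in \citet[Lemma 4.1]{dromo}. That is, $Q^{k+1}=m_kY^k$, where $m_k$ is the shrinkage factor evaluated at $Q^k$ or at $Q^{k+1}$. Suppose also that the variance bound holds along the iterates, as assumed there. Then $0<m_k\le1$ gives $\|Q^{k+1}\|\le\|Y^k\|$, so Step 1 is unchanged. Moreover,
\[
Q^{k+1}-Y^k=(1-1/m_k)Q^{k+1}\le v+o(1).
\]
Steps 2 and 3 therefore prove Theorem~\ref{thm:main} for this recursion too, with $v$ in place of $u$.
\end{remark}

\subsection{Proofs for Section~\ref{sec:limits}}\label{app:limits}

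\begin{proof}[Proof of Proposition~\ref{prop:limits}]
Here $\Vm=4$. Take two actions $\pm$ with deterministic rewards $1\pm x$, where $0<x\le1$. Let the true and learned transitions be deterministic and independent of the action, and let the learned rewards be exact. Let $\pi$ and $\pi^\beta$ be uniform, and prescribe the counts so that $d=d^{\pi^\beta}$. Then $Q^\pi(s,\pm)=2\pm x$. Also $\widetilde\mM=\mM$, so Assumption~\ref{ass:conc} holds with any positive constants.

Write $Q(s,\pm)=b(s)\pm z(s)$ and $\tau_s=\alpha/\sqrt{|\mD(s)|}$, and let $\bar P$ be the interpolated transition matrix on states. Then $\sigma_s(Q)=|z(s)|$ and $Y^k(s,\pm)=y^k(s)\pm x$, where $y^k=1-\beta g+\frac12\bar Pb^k$. The objective \eqref{eq:square} becomes
\[
\sum_sd_f(s)\Big[\tfrac12\big(b(s)-y^k(s)\big)^2+\tfrac12\big(z(s)-x\big)^2+\tau_s|z(s)|\Big].
\]
The iterates therefore converge to
\[
b=(I-\tfrac12\bar P)^{-1}(1-\beta g),\qquad z(s)=\max\{x-\tau_s,0\}.
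\]

\emph{One state.} Let $\alpha>0$. Here $g=\emod=0$, $\hat Q^\pi(\pm)=2\pm z$ and $m=z/(z+\tau/2)$. If $x\le\tau$, then $z=m=0$ and \eqref{eq:original} reads $2\le0$. This proves (a).

If $x>\tau$, then $z=x-\tau$, and Assumption~\ref{ass:var} holds with $\kappa=z^{-2}$. At the action $-$,
\[
\frac{\hat Q^\pi}{m}-Q^\pi=(2-z)\Big(1+\frac{\tau}{2z}\Big)-(2-x)=\tau\Big(\frac12+\sqrt\kappa\Big),
\qquad Ge=\frac{8(1-f)C}{\sqrt{|\mD|}}.
\]
So \eqref{eq:original} requires $\alpha(\frac12+\sqrt\kappa)\le8(1-f)Cc_s$, which proves (b) and (c). Prescribing the counts is not essential here, since two independent samples give $d=d^{\pi^\beta}$ with probability $1/2$.

At this fixed point, the formula of \citet[Lemma 4.1]{dromo} would return $m(2\pm x)$, whose mean is $2m<2$. The actual minimizer has mean $2$.

\emph{Two states.} Let the true dynamics swap the two states, let the learned dynamics stay put, and start in state $1$. Take $f=1/2$ and $x=1$, and take $|\mD|\ge C^2$ so large that both $\tau_s\le1/2$. Assumption~\ref{ass:var} then holds with $\kappa=4$. As functions of the state,
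\[
d=(\tfrac23,\tfrac13),\qquad\rho=(1,0),\qquad g=(\tfrac25,-2),\qquad\emod=4.
\]
Hence $Ge=4+4C/\sqrt{|\mD|}\le8$, and $\xi_1(2,\pm)=\frac43g(2)+\frac23g(1)=-\frac{12}5$.

Every entry of $\bar P$ is $\frac12$, so $(I-\frac12\bar P)^{-1}=I+\bar P$ and $b(2)=2+\frac{14}5\beta$. Thus $\hat Q^\pi(2,-)\ge1+\frac{14}5\beta>0$. Since $0<m\le1$, inequality~\eqref{eq:original} at $(2,-)$ requires
\[
1+\tfrac{14}5\beta\le1+\tfrac{12}5\beta+8c_s.
\]
This is $c_s\ge\beta/20$, which proves (d).
\end{proof}

\end{document}
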